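# A Short Proof of Simultaneous Confidence Corridors and BIC Consistency for Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng, Liu, Yang and Härdle constructed simultaneous confidence corridors (SCCs) for the components of a generalized additive model from an extreme value limit for the spline-backfitted kernel estimator. We give a short, self-contained proof of this limit for independent data with error moments of some order above 5/2, under their smoothness, bandwidth and knot conditions. We make explicit two conditions that their formulas presuppose but their list of assumptions omits: the local information function is Lipschitz, and the kernel vanishes at the ends of its support. An example shows that without the first the coverage can tend to zero. The proof rests on concavity, one maximal inequality and the Skorokhod embedding. It needs neither an oracle estimator nor a strong approximation of an empirical process. The same concavity lemma gives the consistency of their BIC in a few lines.

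**Keywords:** BIC; Concavity; Confidence corridor; Generalized additive model; Skorokhod embedding.

**JEL Classification:** C14; C35; C52.

## 1 INTRODUCTION

The generalized additive model (GAM) of Hastie and Tibshirani (1990) describes a binary, count or continuous response through a sum of univariate functions. One observes iid copies $(\mathbf X_i,Y_i)$, $1\le i\le n$, of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$, $d$ is fixed, and

$$
\mathsf E(Y|\mathbf X)=b'\{m(\mathbf X)\},\qquad \mathsf{Var}(Y|\mathbf X)=\kappa\, b''\{m(\mathbf X)\},\qquad m(\mathbf x)=c+\sum_{j=1}^d m_j(x_j). \tag{1}
$$

The function $b$ is known, $\kappa>0$ is a dispersion constant, and $\mathsf E\,m_j(X_j)=0$.

Zheng, Liu, Yang and Härdle (2014) (hereafter ZLYH) obtained an asymptotically exact SCC for each $m_j$ from the spline-backfitted kernel (SBK) estimator. A journal version appeared in 2016; our comparisons and equation numbers refer to the 2014 paper. Their proof has three layers.

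1. Theorems of Liu, Yang and Härdle (2013) (hereafter LYH) replace the SBK estimator by an infeasible oracle smoother, and then expand that smoother.
2. A density lemma, a Rosenblatt transformation and the bivariate strong approximation of Tusnády (1977) lead to a Gaussian process, through further approximations taken from Bickel and Rosenblatt (1973) and Härdle (1989).
3. The extreme value law of that process is taken from the same literature.

Liu, Härdle and Zhang (2017) extended the corridor to partially linear models, again through an oracle smoother. Kim and Choi (2026) obtained corridors for a different estimator, bias-corrected smooth backfitting, by a Gaussian approximation conditional on the covariates. They assume the identity link, more than four error moments and a continuously differentiable design density.

We prove the SCC theorem without using any result of these papers. It holds under the assumptions of ZLYH together with their two tacit conditions, stated as (R) in Section 3. Three observations shorten the argument.

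First, the corridor tolerates errors of order $h^2$, where $h$ is the bandwidth. At that precision concavity locates the estimator directly, and the oracle smoother can be skipped. Second, after sorting by one covariate the problem is one-dimensional, and the elementary Skorokhod embedding is accurate enough when the moment order exceeds $5/2$. Third, a single maximal inequality, a consequence of Doob's, controls both the kernel averages and the random clock of the embedding. No exponential inequality for sums, chaining or discretization is needed. We do not recover the finer almost sure oracle rate of LYH, which the theorem does not require.

The individual devices have precedents. Locating an estimator by convexity is standard, see Hjort and Pollard (1993). The Gram matrix bound in Lemma A.2 is that of Newey (1997). Expanding a series pilot linearly and showing that smoothing removes its error is the strategy of Horowitz and Mammen (2004), who assume exponential moments and a twice differentiable density. The conditional embedding of responses sorted by a covariate is due to Bhattacharya (1974). The Gaussian limit in Lemma A.5 is classical, see Leadbetter, Lindgren and Rootzén (1983). We prove it for completeness, using Rice's crossing bound and the sojourn method of Berman (1982) in the harmonic mean form of Aldous (1989); see also Bisewski, Hashorva and Shevchenko (2021). Our contribution is to combine these devices into a short complete proof under the weak conditions of ZLYH.

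Section 2 defines the estimator and states its expansion. Section 3 treats the SCC and Section 4 the BIC. The assumptions and all proofs are in the Appendix.

## 2 SPLINE-BACKFITTED KERNEL ESTIMATION

Write $\mathsf E_n$ for the sample mean. Let $G$ be the space of functions $g_0+\sum_j g_j(x_j)$, where $g_0$ is a constant and each $g_j$ is a continuous linear spline with $N$ equally spaced interior knots. The pilot estimator is

$$
\widehat m=\operatorname*{argmax}_{g\in G}\widehat L(g),\qquad \widehat L(g)=\mathsf E_n\left[Yg(\mathbf X)-b\{g(\mathbf X)\}\right].
$$

Decompose it as $\widehat m=\widehat c+\sum_j\widehat m_j$ with $\mathsf E_n\widehat m_j(X_j)=0$, and put $\widehat m_{-1}=\widehat m-\widehat m_1$ and $m_{-1}=m-m_1$. These are functions of $\mathbf x_{-1}=(x_2,\dots,x_d)$.

Let $K_h(u)=K(u/h)/h$, and let $A$ be a set whose interior contains $m_1([0,1])$. The SBK estimator $\widehat m_{\mathrm{SBK},1}(x)$ maximizes over $a\in A$ the local quasi-likelihood

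$$
\mathsf E_n\Big(K_h(X_1-x)\big[Y\{a+\widehat m_{-1}(\mathbf X_{-1})\}-b\{a+\widehat m_{-1}(\mathbf X_{-1})\}\big]\Big). \tag{2}
$$

Let $f$ and $f_1$ be the densities of $\mathbf X$ and $X_1$. Define the error, the weight and the local information function by

$$
\xi=Y-b'\{m(\mathbf X)\},\qquad w=b''\circ m,\qquad D(x)=f_1(x)\,\mathsf E\{w(\mathbf X)|X_1=x\}.
$$

For $x\in I_h=[h,1-h]$ put

$$
D_h(x)=\int K(u)D(x+hu)\,du,\qquad \beta_h(x)=h\,m_1'(x)\int uK(u)D(x+hu)\,du .
$$

**Proposition 1** *Under Assumptions (A1)–(A7), uniformly in $x\in I_h$,*

$$
\widehat m_{\mathrm{SBK},1}(x)-m_1(x)=\frac{\mathsf E_n\{K_h(X_1-x)\xi\}+\beta_h(x)}{D_h(x)}+O_p(h^2). \tag{3}
$$

## 3 INFERENCE VIA SCC

### 3.1 Main Result

Let $a_h=\sqrt{-2\log h}$ and $\lambda=\|K'\|_2^2/\|K\|_2^2$. For $\alpha\in(0,1)$ define

$$
Q_h(\alpha)=a_h+a_h^{-1}\left[\log\frac{\sqrt\lambda}{2\pi}-\log\left\{-\log\sqrt{1-\alpha}\right\}\right],\qquad
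\sigma_n(x)=\|K\|_2\left\{\frac{\kappa}{nhD(x)}\right\}^{1/2}.
$$

Under (1), these are the quantities (18) and (19) of ZLYH. The two tacit conditions are

**(R)** *$D$ is Lipschitz on $[0,1]$, and $K(-1)=K(1)=0$.*

**Theorem 1** *Under Assumptions (A1)–(A7) and (R),*

$$
\lim_{n\to\infty}\mathrm P\left\{\sup_{x\in I_h}\frac{|\widehat m_{\mathrm{SBK},1}(x)-m_1(x)|}{\sigma_n(x)}\le Q_h(\alpha)\right\}=1-\alpha .
$$

*Hence $\widehat m_{\mathrm{SBK},1}(x)\pm\sigma_n(x)Q_h(\alpha)$, $x\in I_h$, is an asymptotic $100(1-\alpha)\%$ SCC for $m_1$.*

### 3.2 The Role of Condition (R)

Condition (R) is not in the printed list of ZLYH, but their argument uses both parts.

The quantile $Q_h(\alpha)$ is the one for a continuous kernel. Jumps at $\pm1$ change the norming constants (Bickel and Rosenblatt 1973), and for the uniform kernel $Q_h(\alpha)$ is undefined.

Their bias formula (16) contains the derivative of $D/f_1$, and their expansion (17) treats the bias function as bounded. A bounded derivative makes $D$ Lipschitz, because $f_1\in C^1[0,1]$. This part of (R) holds, for example, whenever $f$ is Lipschitz in $x_1$. No proof can simply omit it.

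**Proposition 2** *There is a Poisson model with $d=2$ such that, for every kernel with $K(\pm1)=0$ and all $K,h,N$ allowed by (A6) and (A7), Assumptions (A1)–(A7) hold and the probability in Theorem 1 tends to $0$.*

## 4 VARIABLE SELECTION

For $S\subset\{1,\dots,d\}$, let $G_S$ consist of the functions in $G$ that depend only on $(x_j)_{j\in S}$. The criterion of ZLYH, which extends that of Huang and Yang (2004), is

$$
\mathrm{BIC}_S=-2\sup_{g\in G_S}\widehat L(g)+\frac{N_S}{n}(\log n)^3,\qquad N_S=1+(N+1)\#(S).
$$

Let $\widehat S$ minimize it, and let $S_0=\{j:m_j\not\equiv0\}$ be the set of significant variables.

**Theorem 2** *Under Assumptions (A1)–(A5) and (A7), $\mathrm P(\widehat S=S_0)\to1$.*

The proof needs no convergence result for a misspecified fit.

## APPENDIX

The following assumptions are those of ZLYH, less their conditions on the conditional density of $Y$ and the smoothness of $f_2,\dots,f_d$, which we do not use.

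**(A1)** Each $m_j$ has a Lipschitz derivative on $[0,1]$, and $m_1\in C^2[0,1]$.

**(A2)** $b'\in C^2(\mathbb R)$ and $b''>0$.

**(A3)** $\mathsf E|\xi|^{2+\eta}<\infty$ for some $\eta\in(1/2,1]$.

**(A4)** $f$ is continuous and positive on $[0,1]^d$, and $f_1\in C^1[0,1]$.

**(A5)** The observations are iid and follow (1).

**(A6)** $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and belongs to $C^1[-1,1]$. Moreover $nh^5\log n\to0$ and $h^{-1}=O\{n^{1/5}(\log n)^\nu\}$ for some $\nu>1/5$.

**(A7)** $N\asymp n^{1/4}\log n$.

Below, $C$ is a generic constant and $|\cdot|$ is the Euclidean or operator norm. The symbols $\widetilde O$ and $\widetilde O_p$ mean $O$ and $O_p$ up to a power of $\log n$. Thus $\widetilde O(n^{-\gamma})$ is $o(h)$ if $\gamma>1/5$, and is $o(h^2)$ if $\gamma>2/5$. We abbreviate $K_h(X_1-x)$ to $K_x$ and suppress the argument $\mathbf X$ inside means. The functions $f$, $w$ and $D$ are continuous and bounded away from $0$ and $\infty$.

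Apart from textbook inequalities and basic properties of Brownian motion, we use one external result (Skorokhod 1965; see Hall and Heyde 1980, Appendix I).

**Skorokhod embedding.** *Let $\mathsf E\zeta=0$ and $\mathsf E|\zeta|^{2q}<\infty$, with $q\ge1$, and let $W$ be a Brownian motion. There is a random interval, independent of $W$, whose exit time $\tau$ satisfies*

$$
W(\tau)\overset d=\zeta,\qquad \mathsf E\tau=\mathsf E\zeta^2,\qquad \mathsf E\tau^q\le C_q\mathsf E|\zeta|^{2q}.
$$

*The law of the interval is an explicit measurable function of the law of $\zeta$.*

### A.1. Preliminaries

**Lemma A.1** *Let $(X_{i1},\mathbf U_i)$ be iid, with $\mathbf U_i$ in a Euclidean space of any dimension, and let $1\le q\le2$. Then*

$$
\mathsf E\sup_t\big|(\mathsf E_n-\mathsf E)\{\mathbf U1(X_1\le t)\}\big|^q\le4^q\,n^{1-q}\,\mathsf E|\mathbf U|^q. \tag{A.1}
$$

*Consequently, if $k$ has bounded variation and compact support, and $k_h(u)=k(u/h)/h$, then*

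$$
\sup_x\big|(\mathsf E_n-\mathsf E)\{k_h(X_1-x)\mathbf U\}\big|=O_p\big\{h^{-1}(\mathsf E|\mathbf U|^2/n)^{1/2}\big\}. \tag{A.2}
$$

PROOF. Symmetrization with independent random signs $\epsilon_i$ bounds the left side of (A.1) by

$$
(2/n)^q\,\mathsf E\sup_t\Big|\sum_i\epsilon_i\mathbf U_i1(X_{i1}\le t)\Big|^q .
$$

Fix the data and sort them by $X_{i1}$. The sums are then values of a martingale. By Jensen's inequality and Doob's $L^2$ inequality, the conditional expectation is at most $(4\sum_i|\mathbf U_i|^2)^{q/2}\le2^q\sum_i|\mathbf U_i|^q$. This proves (A.1). For (A.2), take $q=2$ and integrate by parts, noting that $k_h$ has total variation $O(h^{-1})$. ∎

Since $n^{-1/2}h^{-1}=\widetilde O(n^{-3/10})=o(h)$, we have in particular

$$
\sup_x\mathsf E_nK_x=O_p(1),\qquad \sup_x|\mathsf E_n(K_x\xi)|=o_p(h). \tag{A.3}
$$

Let $\mathbf B$ be a basis of $G$ with $\mathsf E(w\mathbf B\mathbf B^{\mathsf T})=\mathbf I$. Then $|\boldsymbol\theta|$ is equivalent, uniformly in $n$, to the Lebesgue $L^2$ norm of $\boldsymbol\theta^{\mathsf T}\mathbf B$. The constant and the components of an additive function are orthogonal in that norm once each component is centered to have integral zero. Also, a linear function $g$ on an interval of length $H$ satisfies $\sup g^2\le4H^{-1}\int g^2$. Together these facts give $\|g\|_\infty\le C\sqrt N\|g\|_2$ on $G$, and so

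$$
\sup_{\mathbf x}|\mathbf B(\mathbf x)|\le C\sqrt N .
$$

Interpolating each $m_j$ at the knots gives $m^*\in G_{S_0}$ with $\|m^*-m\|_\infty\le CN^{-2}=O(n^{-1/2})$. Put

$$
g_{\boldsymbol\theta}=m^*+\boldsymbol\theta^{\mathsf T}\mathbf B,\qquad L(\boldsymbol\theta)=\widehat L(g_{\boldsymbol\theta}),\qquad \mathbf V=\mathsf E_n(\mathbf B\xi),\qquad \rho=(N/n)^{1/2}(\log n)^2 .
$$

The vector $\mathbf V$ is centered with covariance $\kappa\mathbf I/n$. Hence $|\mathbf V|=O_p\{(N/n)^{1/2}\}=o_p(\rho)$.

**Lemma A.2** *Assume (A1)–(A5) and (A7). With probability tending to one, $L$ has a unique maximizer $\widehat{\boldsymbol\theta}$, and*

$$
L(\boldsymbol\theta)\le L(\mathbf 0)-\rho^2/4\quad\text{for all }|\boldsymbol\theta|\ge\rho. \tag{A.4}
$$

*Moreover $|\widehat{\boldsymbol\theta}-\mathbf V|=\widetilde O_p(n^{-1/2})$ and $L(\widehat{\boldsymbol\theta})-L(\mathbf 0)=O_p(N/n)$.*

PROOF. Let $\boldsymbol\Gamma=\mathsf E_n(w\mathbf B\mathbf B^{\mathsf T})$. The expected squared Frobenius norm of $\boldsymbol\Gamma-\mathbf I$ is at most $CN^2/n$, so $|\boldsymbol\Gamma-\mathbf I|=\widetilde O_p(n^{-1/4})$.

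Uniformly in $|\boldsymbol\theta|\le\rho$ we have $\|g_{\boldsymbol\theta}-m\|_\infty=\widetilde O(n^{-1/4})$. Taylor's formula therefore gives

$$
b'(g_{\boldsymbol\theta})-b'(m)=w\,(\boldsymbol\theta^{\mathsf T}\mathbf B+e_{\boldsymbol\theta}),\qquad \|e_{\boldsymbol\theta}\|_\infty=\widetilde O(n^{-1/2}).
$$

By the Cauchy–Schwarz inequality, $|\mathsf E_n(we_{\boldsymbol\theta}\mathbf B)|\le C|\boldsymbol\Gamma|^{1/2}\|e_{\boldsymbol\theta}\|_\infty$. Thus, uniformly in $|\boldsymbol\theta|\le\rho$,

$$
\nabla L(\boldsymbol\theta)=\mathbf V-\boldsymbol\Gamma\boldsymbol\theta-\mathsf E_n(we_{\boldsymbol\theta}\mathbf B)=\mathbf V-\boldsymbol\theta+\widetilde O_p(n^{-1/2}). \tag{A.5}
$$

Integration along rays yields

$$
L(\boldsymbol\theta)-L(\mathbf 0)=\boldsymbol\theta^{\mathsf T}\mathbf V-|\boldsymbol\theta|^2/2+|\boldsymbol\theta|\,\widetilde O_p(n^{-1/2}). \tag{A.6}
$$

This gives (A.4) on the sphere $|\boldsymbol\theta|=\rho$, and concavity extends it to the exterior. So $L$ attains its maximum inside the ball. The maximizer is unique because $L$ is strictly concave when $\boldsymbol\Gamma$ is nonsingular. Evaluating (A.5) and (A.6) at $\widehat{\boldsymbol\theta}$ gives the last two claims. ∎

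**Lemma A.3** *Under (A1)–(A7), the pilot error $\delta=\widehat m_{-1}-m_{-1}$ satisfies*

$$
\|\delta\|_\infty=o_p(h),\qquad \sup_{x\in I_h}|\mathsf E_n(K_xw\delta)|=o_p(h^2).
$$

PROOF. For fixed $\mathbf z\in[0,1]^{d-1}$, the centering conventions give $\widehat m_{-1}(\mathbf z)=\mathsf E_n\widehat m(X_1,\mathbf z)$ and $m_{-1}(\mathbf z)=\mathsf E\,m(X_1,\mathbf z)$. With $\overline{\mathbf B}(\mathbf z)=\mathsf E\,\mathbf B(X_1,\mathbf z)$ it follows that

$$
\delta(\mathbf z)=\widehat{\boldsymbol\theta}^{\mathsf T}\overline{\mathbf B}(\mathbf z)+\mathsf E(m^*-m)(X_1,\mathbf z)+(\mathsf E_n-\mathsf E)m^*(X_1,\mathbf z)+\widehat{\boldsymbol\theta}^{\mathsf T}(\mathsf E_n-\mathsf E)\mathbf B(X_1,\mathbf z).
$$

By additivity the last two terms do not depend on $\mathbf z$. By Chebyshev's inequality and Lemma A.2 they are $O_p(n^{-1/2})$ and $O_p(N/n)$. Hence

$$
\delta=\widehat{\boldsymbol\theta}^{\mathsf T}\overline{\mathbf B}+O_p(n^{-1/2})
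$$

uniformly. In particular $\|\delta\|_\infty=\widetilde O_p(n^{-1/4})=o_p(h)$.

Now use (A.3), and (A.2) with $\mathbf U=w\overline{\mathbf B}$. Since $N/(nh)=\widetilde O(n^{-11/20})$, we get uniformly in $x\in I_h$

$$
\mathsf E_n(K_xw\delta)=\int K_h(t-x)\,\boldsymbol\psi(t)^{\mathsf T}\widehat{\boldsymbol\theta}\,dt+O_p(n^{-1/2}),\qquad
\boldsymbol\psi(t)=\int (wf)(t,\mathbf z)\overline{\mathbf B}(\mathbf z)\,d\mathbf z .
$$

The key point is that $|\boldsymbol\psi(t)|\le C$, although the dimension grows. Indeed, for a unit vector $\mathbf u$,

$$
|\mathbf u^{\mathsf T}\boldsymbol\psi(t)|\le C\int|\mathbf u^{\mathsf T}\overline{\mathbf B}(\mathbf z)|\,d\mathbf z\le C\int|\mathbf u^{\mathsf T}\mathbf B(\mathbf x)|\,d\mathbf x\le C .
$$

Let $\xi'=\xi1(|\xi|\le n^{1/4})$ and $\mathbf V'=(\mathsf E_n-\mathsf E)(\mathbf B\xi')$. Since $\mathsf E|\xi|^{5/2}<\infty$,

$$
\mathsf E|\mathbf V-\mathbf V'|^2\le CNn^{-1}\mathsf E(\xi-\xi')^2\le CNn^{-9/8}=\widetilde O(n^{-7/8}).
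$$

So replacing $\widehat{\boldsymbol\theta}$ by $\mathbf V'$ in the integral costs $\widetilde O_p(n^{-7/16})$.

The variable $\zeta=\boldsymbol\psi(t)^{\mathsf T}\mathbf B\xi'$ has $\mathsf E\zeta^2\le C$ and $\zeta^2\le CNn^{1/2}\le Cn$. Therefore, for every $t$,

$$
\mathsf E\{\boldsymbol\psi(t)^{\mathsf T}\mathbf V'\}^4\le3n^{-2}(\mathsf E\zeta^2)^2+16n^{-3}\mathsf E\zeta^4\le Cn^{-2}.
$$

Hölder's inequality bounds the remaining integral, for all $x$ at once, by

$$
\|K_h\|_{4/3}\,\|\boldsymbol\psi^{\mathsf T}\mathbf V'\|_{L^4[0,1]}=O_p(h^{-1/4}n^{-1/2})=\widetilde O_p(n^{-9/20}).
$$

The exponents $1/2$, $7/16$ and $9/20$ all exceed $2/5$. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

PROOF OF PROPOSITION 1. The derivative of (2) at $a=m_1(x)+s$ is

$$
\Psi_x(s)=\mathsf E_n\big[K_x\{Y-b'(m+\Delta)\}\big],\qquad \Delta=s+m_1(x)-m_1(X_1)+\delta .
$$

All bounds below are uniform in $x\in I_h$ and $|s|\le h$. Where $K_x\ne0$,

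$$
\Delta=s-m_1'(x)(X_1-x)+\delta+O(h^2)=O_p(h),
$$

and so $Y-b'(m+\Delta)=\xi-w\Delta+O_p(h^2)$. Apply (A.3), Lemma A.3, and (A.2) with $\mathbf U=w$ and the kernels $K(u)$ and $uK(u)$. This gives

$$
\Psi_x(s)=\mathsf E_n(K_x\xi)+\beta_h(x)-sD_h(x)+O_p(h^2). \tag{A.7}
$$

Here $D_h$ is bounded away from zero, and $\mathsf E_n(K_x\xi)=o_p(h)$. Also $\beta_h=o(h)$, because $D$ is uniformly continuous and $\int uK(u)\,du=0$. So, with probability tending to one, $\Psi_x(-h)>0>\Psi_x(h)$ for all $x\in I_h$.

On that event $\Psi_x$ is strictly decreasing, with its zero in $(-h,h)$. For large $n$ the set $A$ contains $m_1(x)+[-h,h]$, so this zero is $\widehat m_{\mathrm{SBK},1}(x)-m_1(x)$. Substituting it in (A.7) proves (3). ∎

Next normalize each error at its own design point:

$$
\zeta_i=\frac{\xi_i}{\{\kappa D(X_{i1})\}^{1/2}},\qquad R(t)=n^{-1/2}\sum_{i=1}^n\zeta_i1(X_{i1}\le t).
$$

Then $\mathsf E(\zeta_i|X_{i1})=0$ and $\mathsf E(\zeta_i^2|X_{i1})=1/f_1(X_{i1})$.

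**Lemma A.4** *Assume (A1)–(A5). For each $n$, a version of $R$ can be constructed together with a Brownian motion $W$ so that $\sup_{t\in[0,1]}|R(t)-W(t)|=O_p(n^{-\gamma})$ for some $\gamma>1/10$.*

PROOF. Condition on $X_{11},\dots,X_{n1}$. Embed the $\zeta_i$ one after another, in increasing order of $X_{i1}$, in a Brownian motion $W_0$, and let $\tau_i$ be the time used for $\zeta_i$. The process $W(t)=n^{-1/2}W_0(nt)$ is a Brownian motion conditionally, and hence unconditionally. We have

$$
R(t)=W\{T(t)\},\qquad T(t)=\mathsf E_n\{\tau1(X_1\le t)\}.
$$

By the strong Markov property, the $\tau_i$ are conditionally independent, and the conditional law of $\tau_i$ depends only on $X_{i1}$. So the pairs $(X_{i1},\tau_i)$ are iid. They satisfy $\mathsf E(\tau|X_1)=1/f_1(X_1)$ and $\mathsf E\tau^q<\infty$, where $q=1+\eta/2>5/4$.

Thus $\mathsf ET(t)=t$, and (A.1) gives $\sup_{t\in[0,1]}|T(t)-t|=O_p\{n^{-(1-1/q)}\}$, with $1-1/q>1/5$. Brownian paths on $[0,2]$ are Hölder continuous of every order below $1/2$, and the claim follows. ∎

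**Lemma A.5** *Let $K$ be as in (A6), with $K(\pm1)=0$. For a two-sided Brownian motion $W$, put*

$$
Z(t)=\|K\|_2^{-1}\int K(s-t)\,dW(s),\qquad \mu(u)=\frac{\sqrt\lambda}{\pi}e^{-u^2/2}.
$$

*If $u\to\infty$ and $M\mu(u)\to y\in(0,\infty)$, then $\mathrm P(\sup_{[0,M]}|Z|\le u)\to e^{-y}$.*

PROOF. The process $Z$ is stationary and Gaussian with unit variance. Since $K$ is Lipschitz, $Z$ has absolutely continuous paths, with pathwise and mean square derivative $Z'(t)=-\|K\|_2^{-1}\int K'(s-t)\,dW(s)$. The variable $Z'(t)$ is $\mathrm N(0,\lambda)$, and it is independent of $Z(t)$ because $\int KK'=0$.

The covariance $r$ of $Z$ is continuous, satisfies $0\le r(t)<1$ for $t\ne0$, and has $1-r(t)\sim\lambda t^2/2$ at $0$. So for fixed $\ell>0$ there is $c_\ell>0$ with $1-r(t)\ge c_\ell t^2$ on $[-\ell,\ell]$.

Let $\overline\Phi$ be the standard normal tail, and put $p_\ell=\mathrm P(\sup_{[0,\ell]}|Z|>u)$. We first show that

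$$
p_\ell/\mu(u)\to\ell. \tag{A.8}
$$

*Upper bound.* If $|Z(0)|\le u$ and $\sup_{[0,\ell]}|Z|>u+\epsilon$, then

$$
\int_0^\ell(|Z|')^+\,1(u<|Z|<u+\epsilon)\,dt\ge\epsilon .
$$

The mean of this integral is $\ell\sqrt{\lambda/(2\pi)}\;\mathrm P\{u<|Z(0)|<u+\epsilon\}\le\epsilon\ell\mu(u)$. Markov's inequality and $\epsilon\downarrow0$ give $p_\ell\le2\overline\Phi(u)+\ell\mu(u)$. Finally $\overline\Phi(u)=o\{\mu(u)\}$.

*Lower bound.* Let $\Lambda$ be the time in $[0,\ell]$ during which $|Z|>u$. Then $p_\ell=\mathrm P(\Lambda>0)$, so stationarity and symmetry give

$$
p_\ell=\int_0^\ell\mathsf E\big[\Lambda^{-1};\,|Z(t)|>u\big]\,dt\ \ge\ 2\ell u\overline\Phi(u)\,\mathsf E\Lambda_u^{-1},\qquad
\Lambda_u=\int_{-\ell u}^{\ell u}1\{|Z_u(s/u)|>u\}\,ds, \tag{A.9}
$$

where $Z_u$ has the law of $Z$ given $Z(0)>u$.

To construct $Z_u$, take a standard exponential variable $\mathcal E$ independent of $Z$. Define $z_u$ by $\overline\Phi(z_u)=e^{-\mathcal E}\overline\Phi(u)$, and set $Z_u(t)=Z(t)+r(t)\{z_u-Z(0)\}$. Mills' ratio gives $u(z_u-u)\to\mathcal E$. Hence, for each $s$,

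$$
u\{Z_u(s/u)-u\}\to\mathcal E+sZ'(0)-\lambda s^2/2\quad\text{in probability}.
$$

The limit has no atom at zero. So the indicator in $\Lambda_u$ converges in probability to the indicator that this parabola is positive at $s$.

For domination, note that $Z(0)>u$ and $|Z(t)|>u$ force one of $Z(0)\pm Z(t)$ to exceed $2u$. Both have variance at most $2\{1+r(t)\}$. Since $e^{v^2/2}\overline\Phi(v)$ decreases in $v$, for $|s|\le\ell u$ and $r=r(s/u)$ we get

$$
\mathrm P\{|Z_u(s/u)|>u\}\le\frac{2\overline\Phi\{u\sqrt{2/(1+r)}\}}{\overline\Phi(u)}\le2e^{-u^2(1-r)/4}\le2e^{-c_\ell s^2/4}.
$$

By dominated convergence, $\Lambda_u$ tends in $L^1$ to the distance between the roots of the parabola, which is

$$
2\lambda^{-1}\{Z'(0)^2+2\lambda\mathcal E\}^{1/2}\overset d=2\lambda^{-1/2}\chi_3 .
$$

Here $\chi_3^2$ is chi-squared with three degrees of freedom, so $\mathsf E\chi_3^{-1}=\sqrt{2/\pi}$. Fatou's lemma gives $\liminf\mathsf E\Lambda_u^{-1}\ge\sqrt{\lambda/(2\pi)}$. Since $2u\overline\Phi(u)\sqrt{\lambda/(2\pi)}\sim\mu(u)$, inequality (A.9) completes the proof of (A.8).

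*Blocks.* Divide $[0,M]$ into $J=\lfloor M/(\ell+2)\rfloor$ blocks of length $\ell$, each followed by a gap of length $2$, and a remainder shorter than $\ell+2$. The restrictions of $Z$ to the blocks are independent, so

$$
(1-p_\ell)^J-Jp_2-p_{\ell+2}\le\mathrm P\Big(\sup_{[0,M]}|Z|\le u\Big)\le(1-p_\ell)^J .
$$

By (A.8), $(1-p_\ell)^J\to e^{-y\ell/(\ell+2)}$, $Jp_2\to2y/(\ell+2)$ and $p_{\ell+2}\to0$. Now let $\ell\to\infty$. ∎

PROOF OF THEOREM 1. By (R), $\beta_h=O(h^2)$ and $D_h=D+O(h)$. By (A6), $h^2/\sigma_n(x)=O\{(nh^5)^{1/2}\}=o(a_h^{-1})$. So (3) and (A.3) give, uniformly in $x\in I_h$,

$$
\frac{\widehat m_{\mathrm{SBK},1}(x)-m_1(x)}{\sigma_n(x)}=\frac1{\|K\|_2\sqrt h}\int K\Big(\frac{t-x}h\Big)\Big\{\frac{D(t)}{D(x)}\Big\}^{1/2}dR(t)+o_p(a_h^{-1}).
$$

Take the version of $R$ from Lemma A.4. As a function of $t$, the product $K\{(t-x)/h\}[\{D(t)/D(x)\}^{1/2}-1]$ has total variation $O(h)$, while $K\{(t-x)/h\}$ has total variation $O(1)$. Both vanish at $t=0$ and $t=1$. Integration by parts shows that the leading term above differs from

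$$
\frac1{\|K\|_2\sqrt h}\int K\Big(\frac{t-x}h\Big)dW(t)
$$

by at most

$$
Ch^{1/2}\sup|R|+Ch^{-1/2}\sup|R-W|=O_p(h^{1/2})+\widetilde O_p(n^{1/10-\gamma})=o_p(a_h^{-1}).
$$

By Brownian scaling, the supremum over $I_h$ of the absolute value of this Gaussian process has the law of $\sup_{[0,M]}|Z|$, with $M=h^{-1}-2$. Hence, for some deterministic $\epsilon_n=o(a_h^{-1})$, the probability in Theorem 1 lies, up to $o(1)$, between the two values

$$
\mathrm P\Big\{\sup_{[0,M]}|Z|\le u\Big\},\qquad u=Q_h(\alpha)\pm\epsilon_n .
$$

For either sign, $e^{-u^2/2}\sim-h\pi\lambda^{-1/2}\log(1-\alpha)$, and so $M\mu(u)\to-\log(1-\alpha)$. By Lemma A.5, both values tend to $1-\alpha$. ∎

### A.3. Proof of Theorem 2

There are finitely many subsets, so it suffices to compare $S_0$ with one fixed $S\ne S_0$. Since $m^*\in G_{S_0}$, we have $\sup_{G_{S_0}}\widehat L\ge L(\mathbf 0)$.

**I: overfitting, $S\supsetneq S_0$.** By Lemma A.2, $\sup_{G_S}\widehat L\le L(\mathbf 0)+O_p(N/n)$. Therefore

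$$
\mathrm{BIC}_S-\mathrm{BIC}_{S_0}\ge(N+1)(\log n)^3/n-O_p(N/n),
$$

which is positive with probability tending to one.

**II: underfitting, some $j\in S_0\setminus S$.** By the orthogonality noted in Section A.1, every $g\in G_S$ has $\|g-m\|_2\ge\|m_j-\int m_j\|_2>0$. So, for large $n$, every $g_{\boldsymbol\theta}\in G_S$ has $|\boldsymbol\theta|\ge\rho$. By (A.4), with probability tending to one,

$$
\mathrm{BIC}_S-\mathrm{BIC}_{S_0}\ge\frac{N(\log n)^4}{2n}-\frac{N_{S_0}(\log n)^3}n>0. \qquad ∎
$$

### A.4. Proof of Proposition 2

Let $Y$ given $\mathbf X$ be Poisson, so that $b=\exp$ and $\kappa=1$. Take $c=0$, $m_1(t)=m_2(t)=t-\frac12$, and

$$
f(x_1,x_2)=1+k(x_1)\big(x_2-\tfrac12\big),\qquad k(t)=\operatorname{sgn}\big(t-\tfrac12\big)\big|t-\tfrac12\big|^{1/2}.
$$

Both marginals are uniform. Assumptions (A1)–(A5) hold, as do the conditions of ZLYH that we omitted from them. We have

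$$
D(t)=e^{t-1/2}\{c_0+c_1k(t)\},\qquad c_0=\int_{-1/2}^{1/2}e^v\,dv,\qquad c_1=\int_{-1/2}^{1/2}ve^v\,dv>0 .
$$

It follows that

$$
\beta_h(\tfrac12)=c_1h^{3/2}\int|u|^{3/2}K(u)\,du+O(h^2).
$$

At $x=\frac12$, Chebyshev's inequality gives $\mathsf E_n(K_x\xi)=O_p\{(nh)^{-1/2}\}$. By Proposition 1, the standardized error at this point therefore has exact order $(nh^4)^{1/2}$. This is $n^{1/10}$ up to logarithms, whereas $Q_h(\alpha)=O(\sqrt{\log n})$. The coverage probability tends to zero. ∎
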